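# What can middlemen earn? Core payoffs in matching markets under entry, exit and merger

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sets of payoffs the core can offer to the middlemen in the matching markets of Atay, Bahel and Solymosi. The set of $m$ middlemen is fixed, while the numbers of buyers and sellers are finite but unrestricted. First, we show that the possible sets are exactly the non-empty polytopes of the non-negative orthant that are closed downwards and can be described by inequalities with integer coefficients. Second, we characterize how these sets, together with the value added by the middlemen, can vary within one market as middlemen enter, exit, merge or split. Finally, we prove that every possible set other than $\{0\}$ arises in a market where some core allocation gives the middlemen at least a fraction $1/m$ of the total surplus. No larger fraction works for all sets.

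## 1 Introduction

Suppose that buyers and sellers of indivisible goods can trade in pairs, either on their own or through a middleman, and that each middleman can handle any number of trades. Competition limits the fees of the middlemen but usually does not determine them. The core therefore offers the middlemen a set of payoff vectors, and this set changes when one of them leaves or when two of them merge. What can these sets look like, and how are they related to one another?

For markets without middlemen, the shape of the core is well understood. Shapley and Shubik (1971) proved that the core of an assignment game is a non-empty lattice. Demange (1982) and Leonard (1983) showed that all agents on one side can receive their marginal contributions at once. Quint (1991) solved the inverse problem by identifying the polytopes that are cores of assignment games. They are cut out by bounds on payoffs and on differences of payoffs. Atay, Núñez and Solymosi (2024) work with a description of the same kind for many-to-one markets.

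The core payoffs of intermediaries were examined by Kalai, Postlewaite and Roberts (1978), who showed that being a middleman can be a disadvantage. Blume, Easley, Kleinberg and Tardos (2009) study price-setting intermediaries on a network. They relate equilibria to the dual solutions of a linear program and determine when a given intermediary can make a profit.

Our model is that of Atay, Bahel and Solymosi (2023). They prove that the core always contains allocations at which all middlemen receive zero, and that it has a buyer-optimal and a seller-optimal element. They show by example that a middleman-optimal element may fail to exist. In the journal version, they also prove that each middleman can attain her marginal contribution when there are two buyers and two sellers. To our knowledge, the inverse problem for the middlemen has not been posed.

We solve this problem for any fixed set of $m$ middlemen, allowing any finite numbers of buyers and sellers. First, the possible payoff sets are exactly the non-empty polytopes of the non-negative orthant that are closed downwards and have rational slopes. Second, only two further conditions link the payoff sets of a given market to one another and to the value that the middlemen add (Theorem 5):

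- Firms that are about to leave cannot earn more than the surplus lost by the departure.
- If they earn exactly that much, the remaining firms can keep their payoffs, except for firms that are broken up.

In particular, a merger never changes the payoffs available to the middlemen outside it (Corollary 3), whereas entry can turn any possible payoff set into any other (Corollary 6). Third, this freedom does not require the middlemen to be a negligible part of the market. Every possible payoff set other than $\{0\}$ occurs in a market where they can jointly obtain at least a fraction $1/m$ of the total surplus, and this constant is sharp (Theorem 7).

Two ideas in the construction are borrowed. Arranging groups of trades in series is the device by which Kalai and Zemel (1982) represent a minimum of additive games as a flow game. To keep the total surplus small, we use a discrete version of the averaging over opposite faces of a cube by which Godefroy and Kalton (2003) lift a separable Banach space into its Lipschitz-free space. Neither of their theorems is needed in our proofs.

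Section 2 fixes the terminology and Section 3 presents the model. Section 4 derives the restrictions that every market satisfies. Section 5 constructs markets with prescribed payoff sets. Section 6 proves the two main theorems, and Section 7 discusses their limits.

## 2 Preliminaries

A *TU game* consists of a finite set $N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(T)=\sum_{t\in T}x_t$. An allocation $x\in\mathbb R^N$ is *coalitionally rational* if $x(T)\ge v(T)$ for all $T\subseteq N$. It belongs to the *core* if, in addition, $x(N)=v(N)$. We write $a^+=\max\{a,0\}$, coordinatewise for vectors.

Let $I$ be a finite set. A set $P\subseteq\mathbb R^I_+$ is *comprehensive* if $0\le y'\le y$ and $y\in P$ imply $y'\in P$. The smallest convex comprehensive set containing the non-negative vectors $p^1,\dots,p^R$ is denoted by $\operatorname{cch}\{p^1,\dots,p^R\}$.

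A polytope has *rational slopes* if it is described by finitely many inequalities $\alpha\cdot y\le b$ with $\alpha\in\mathbb Z^I$ and $b\in\mathbb R$. Its vertices need not be rational. We call $P\subseteq\mathbb R^I_+$ *admissible* if it is a non-empty comprehensive polytope with rational slopes. By convention, $\mathbb R^\emptyset=\{0\}$.

Let $h_P(\alpha)=\max_{y\in P}\alpha\cdot y$. If $P$ is admissible, then $h_P(\alpha)=h_P(\alpha^+)$. Hence there is a finite set $\mathcal N\subseteq\mathbb Z^I_+$ such that

$$P=\{y\in\mathbb R^I_+:\ \alpha\cdot y\le h_P(\alpha)\text{ for all }\alpha\in\mathcal N\}.\tag{1}$$

## 3 Markets with middlemen and their ownership structures

A *market* $\gamma$ has finite disjoint sets $B$ of buyers, $M$ of middlemen and $S$ of sellers. Let $N=B\cup M\cup S$ and $m=|M|$. Buyers and sellers are called *traders*. A pair $(i,k)\in B\times S$ creates the surplus $a^{(0)}_{ik}\ge0$ by trading directly, and the surplus $a^{(j)}_{ik}\ge a^{(0)}_{ik}$ by trading through $j\in M$.

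A *pairing* is a possibly empty set of disjoint buyer-seller pairs. A *matching* $\mu$ for a coalition $T$ is a pairing of traders in $T$ in which each pair carries a label from $\{0\}\cup(M\cap T)$. The pairs labelled $j$ form the pairing $\mu^{(j)}$. The value of $\mu$ is $\sum_j\sum_{(i,k)\in\mu^{(j)}}a^{(j)}_{ik}$, and $v_\gamma(T)$ is the largest value of a matching for $T$. A matching of value $v_\gamma(N)$ is *optimal*.

The game $v_\gamma$ is monotonic. Its core is non-empty by Atay, Bahel and Solymosi (2023; Theorem 2 of the arXiv version), or by Shapley and Shubik (1971) if there are no middlemen.

We write allocations as $(u;y)$, with $u\in\mathbb R^{B\cup S}$ and $y\in\mathbb R^M$. The *payoff set* of the middlemen, and the *value added* by a group $K\subseteq M$, are

$$Y_\gamma=\{y:\ (u;y)\in Core(v_\gamma)\text{ for some }u\},\qquad g_\gamma(K)=v_\gamma(B\cup K\cup S)-v_\gamma(B\cup S).$$

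The function $g_\gamma$ is non-decreasing and $g_\gamma(\emptyset)=0$.

**Definition 1.** A *structure* $\pi$ is a collection of disjoint non-empty subsets of $M$, called *firms*. Their union is denoted by $M_\pi$. The market $\gamma^\pi$ has the traders and direct surpluses of $\gamma$, and its middlemen are the firms $F\in\pi$, with $a^{(F)}_{ik}=\max_{j\in F}a^{(j)}_{ik}$. We write $Y_\gamma(\pi)\subseteq\mathbb R^\pi$ for the payoff set of $\gamma^\pi$.

Thus the middlemen outside $M_\pi$ are absent, and those in the same firm have merged. The worth of a coalition in $\gamma^\pi$ is the worth in $\gamma$ of its traders together with all members of its firms. For the structure $\pi^0=\{\{j\}:j\in M\}$ we have $Y_\gamma(\pi^0)=Y_\gamma$.

As in many-to-one markets, only coalitions with at most one middleman matter for the core (compare Atay, Núñez and Solymosi, 2024, Proposition 1). For a pairing $\nu$, let

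$$\psi_j(u,\nu)=\sum_{(i,k)\in\nu}\big(a^{(j)}_{ik}-u_i-u_k\big),\qquad \psi_j(u)=\max_\nu\psi_j(u,\nu).$$

So $\psi_j(u)$ is the most that $j$ can earn if every trader $t$ whom she serves must receive $u_t$.

**Lemma 1.** *(a) An allocation $(u;y)$ is coalitionally rational if and only if $y_j\ge\psi_j(u)$ for all $j\in M$ and*

$$u\ge0,\qquad u_i+u_k\ge a^{(0)}_{ik}\quad\text{for all }(i,k)\in B\times S.\tag{2}$$

*(b) Let $\mu$ be an optimal matching. Then $(u;y)$ is in the core if and only if (2) holds, the traders unmatched by $\mu$ receive zero, $u_i+u_k=a^{(0)}_{ik}$ on $\mu^{(0)}$, and $y_j=\psi_j(u)=\psi_j(u,\mu^{(j)})$ for all $j\in M$.*

*Proof.* The conditions in (a) follow from the constraints of the single traders, of the buyer-seller pairs, and of the coalitions formed by $j$ and the traders in a pairing. Conversely, let $\mu$ be any matching for a coalition $T$. The payoff of $T$ minus the value of $\mu$ equals

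$$\sum_{t\in T\setminus M\text{ unmatched}}u_t+\sum_{(i,k)\in\mu^{(0)}}\big(u_i+u_k-a^{(0)}_{ik}\big)+\sum_{j\in M\cap T}\big(y_j-\psi_j(u,\mu^{(j)})\big).$$

Under the conditions in (a), every term is non-negative, which proves (a). For $T=N$ and $\mu$ optimal, a coalitionally rational allocation is in the core exactly when every term vanishes. This proves (b). ∎

The *sum* $\gamma\oplus\gamma'$ of two markets with the same middlemen and disjoint sets of traders places them side by side. Every trade across the two markets has zero surplus.

**Lemma 2.** *For every structure $\pi$, the worth of the grand coalition in $(\gamma\oplus\gamma')^\pi$ is the sum of its worths in $\gamma^\pi$ and $\gamma'^\pi$, and $Y_{\gamma\oplus\gamma'}(\pi)=Y_\gamma(\pi)+Y_{\gamma'}(\pi)$.*

*Proof.* A union of optimal matchings of the two parts is optimal. If $u\ge0$, pairs across the parts satisfy (2) and contribute non-positive terms to $\psi_F(u,\nu)$. Hence $\psi_F(u)$ is the sum of the corresponding maxima in the two parts. A union of two pairings attains it exactly when each attains its own maximum. Now apply Lemma 1(b). ∎

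**Example 1.** Take one middleman, two buyers (rows) and three sellers (columns), with

$$A^{(0)}=\begin{pmatrix}0&0&1\\0&0&1\end{pmatrix},\qquad A^{(1)}=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$

The middleman raises the total surplus from 1 to 2. The third seller is unmatched in some optimal matching, so she receives zero in the core. By (2), each buyer receives at least 1, and hence $Y_\gamma=\{0\}$. The attainability of marginal contributions with two buyers and two sellers therefore fails once a third seller is added.

## 4 Restrictions on the core payoffs of middlemen

We begin with a single payoff set. The main observation is that a middleman can always pass part of her profit on to her clients without leaving the core.

**Proposition 1.** *For every market $\gamma$ and structure $\pi$, the set $Y_\gamma(\pi)$ is admissible. If all surpluses are integers, then its vertices are integer vectors.*

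*Proof.* Since $\gamma^\pi$ is itself a market, it suffices to treat $Y_\gamma$. The core is a non-empty polytope with rational slopes. Fourier–Motzkin elimination of $u$ shows that the same holds for $Y_\gamma$, and clearly $Y_\gamma\subseteq\mathbb R^M_+$.

By linear programming duality for the assignment problem (see Shapley and Shubik, 1971),

$$\psi_j(u)=\min\big\{\sigma(B\cup S):\ \sigma\ge0,\ \ (u_i+\sigma_i)+(u_k+\sigma_k)\ge a^{(j)}_{ik}\text{ for all }i,k\big\}.\tag{3}$$

Take a core allocation $(u;y)$, a middleman $j$, a minimizer $\sigma$ in (3), and $\tau\in[0,1]$. Replace $u$ by $u'=u+\tau\sigma$ and $y_j$ by $(1-\tau)y_j$. The total payoff is unchanged, because $\sigma(B\cup S)=y_j$. The vector $(1-\tau)\sigma$ is feasible in (3) at $u'$, so $\psi_j(u')\le(1-\tau)y_j$. The other conditions of Lemma 1(a) persist because $u'\ge u$. The new allocation is therefore in the core. Repeating this for each $j$ shows that $Y_\gamma$ is comprehensive.

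For the last claim, fix an optimal matching $\mu$. By complementary slackness in (3), the equality $\psi_j(u)=\psi_j(u,\mu^{(j)})$ holds if and only if some vector $u^j\in\mathbb R^{B\cup S}$ satisfies:

- $u^j_t\ge u_t$ for all traders $t$, with equality for those not in $\mu^{(j)}$;
- $u^j_i+u^j_k\ge a^{(j)}_{ik}$ for all pairs $(i,k)$, with equality on $\mu^{(j)}$.

In that case $\psi_j(u)=(u^j-u)(B\cup S)$. Impose these conditions for all $j$, together with (2) and the equalities of Lemma 1(b) for unmatched traders and direct trades. This defines a polytope in the variables $(u,(u^j)_{j\in M})$, and $Y_\gamma$ is its image under an integer linear map.

After changing the sign of all seller variables, each constraint has at most one coefficient $+1$, at most one coefficient $-1$, and no other non-zero coefficient. Such a matrix is totally unimodular, so the polytope has integer vertices when the surpluses are integers (Schrijver, 1986, Chapter 19). The same then holds for $Y_\gamma$. ∎

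Next we compare different structures. Let $c=(c_F)_{F\in\mathcal F}$ be a vector indexed by any family $\mathcal F$ of subsets of $M$. For $K\subseteq M$ and a structure $\rho$, define

$$\ell(c,K)=\sum_{F:\ F\cap K=\emptyset}c_F,\qquad c[\rho]_G=\sum_{F:\ \emptyset\ne F\cap M_\rho\subseteq G}c_F\quad(G\in\rho).$$

To interpret these, let $y\in\mathbb R^\pi$ be a payoff vector and suppose that $\pi$ is replaced by $\rho$. Then $\ell(y,M_\rho)$ is the payoff of the firms that disappear entirely. The vector $y[\rho]$ gives each new firm the payoffs of the old firms of which it is the only successor.

**Proposition 2.** *Let $\pi$ and $\rho$ be structures with $M_\rho\subseteq M_\pi$, and let $y\in Y_\gamma(\pi)$. Then*

$$\ell(y,M_\rho)\le g_\gamma(M_\pi)-g_\gamma(M_\rho).$$

*If equality holds, then $y[\rho]\in Y_\gamma(\rho)$.*

*Proof.* Obtain $y'$ from $y$ by setting to zero the payoff of each firm of $\pi$ that meets two or more firms of $\rho$. By Proposition 1, some $(u;y')$ is in the core of $\gamma^\pi$.

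Take a set $T$ of traders and a set of firms $\rho'\subseteq\rho$. Let $\pi'$ consist of the firms of $\pi$ that meet $M_{\rho'}$. Then $M_{\rho'}\subseteq M_{\pi'}$, and

$$v_\gamma(T\cup M_{\rho'})\le v_\gamma(T\cup M_{\pi'})\le u(T)+\sum_{F\in\pi'}y'_F=u(T)+\sum_{G\in\rho'}y[\rho]_G.$$

Hence $(u;y[\rho])$ is coalitionally rational in $\gamma^\rho$. Its total payoff is $v_\gamma(B\cup M_\pi\cup S)-\ell(y,M_\rho)$. This total is therefore at least $v_\gamma(B\cup M_\rho\cup S)$, and in case of equality the allocation is in the core. ∎

**Corollary 3.** *If $M_\pi=M_\rho$, then $Y_\gamma(\pi)$ and $Y_\gamma(\rho)$ have the same projection on the payoffs of the firms in $\pi\cap\rho$.*

*Proof.* Both sides of the inequality in Proposition 2 are zero, and $y[\rho]_G=y_G$ for $G\in\pi\cap\rho$. This gives one inclusion. Exchanging $\pi$ and $\rho$ gives the other. ∎

## 5 Markets with prescribed payoff sets

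Fix a non-empty family $\mathcal F$ of subsets of $M$, which may contain the empty set. A *list* is a finite sequence $\mathbf c=(c^1,\dots,c^R)$ of vectors in $\mathbb R^{\mathcal F}_+$, with $R\ge1$. Let

$$L_{\mathbf c}(K)=\max_r\ell(c^r,K),$$

and call an index $r$ *active at* $K$ if it attains this maximum. For a structure $\pi$, let

$$Q_{\mathbf c}(\pi)=\operatorname{cch}\{c^r[\pi]:\ r\text{ is active at }M_\pi\}.$$

We seek a market with payoff sets $Q_{\mathbf c}(\pi)$ whose total surplus, when the middlemen in $K$ are present, is a constant minus $L_{\mathbf c}(K)$.

The traders will be located in $\mathbb Z^R_+$. For two locations $\xi$ and $\eta$, put

$$d(\xi,\eta)=\max_r(\eta_r-\xi_r)^+,\qquad \|\eta\|=\max_r\eta_r.$$

The function $d$ satisfies the triangle inequality, and $0\le d(\xi,\eta)\le\|\eta\|$.

**Definition 2.** A *route* $e$ consists of a *type* $F_e\in\mathcal F$, a start $\xi^e\in\mathbb Z^R_+$ and an end $\eta^e\in\mathbb Z^R_+$, with $\xi^e\le\eta^e$. Let $E$ be a finite non-empty collection of routes, with repetitions allowed. Its *location market* has a buyer $b_e$ and a seller $s_e$ for each $e\in E$, and direct surpluses

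$$a^{(0)}_{b_es_{e'}}=\|\eta^{e'}\|-d(\xi^e,\eta^{e'}).$$

For $j\in F_e$ we set $a^{(j)}_{b_es_e}=\|\eta^e\|$. All other mediated surpluses equal the direct ones. We write $V_E=\sum_{e\in E}\|\eta^e\|$.

One may read $d$ as a transaction cost, which the middlemen in $F_e$ can remove for the pair $(b_e,s_e)$.

For $0\le r\le R$, let $w^r$ be the vector whose first $r$ coordinates are 1 and whose other coordinates are 0. Let $\kappa:\mathbb Z^R_+\to\mathbb Z_+$ have finite support and total mass $|\kappa|>0$. For a function $f:\mathbb Z^R_+\to\mathbb R$, put

$$\theta_r(f)=\sum_\zeta\kappa(\zeta)\big[f(\zeta+w^r)-f(\zeta+w^{r-1})\big]\qquad(1\le r\le R).$$

We say that $E$ *fits* $(\mathbf c,\kappa)$ if

$$\sum_{e:\,F_e=F}\big[f(\eta^e)-f(\xi^e)\big]=\sum_r\theta_r(f)\,c^r_F\qquad\text{for all }F\in\mathcal F\text{ and all }f.\tag{4}$$

Adding a route from $0$ to $0$ affects neither (4) nor $V_E$, so the requirement $E\neq\emptyset$ is harmless.

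**Lemma 3.** *If $E$ fits $(\mathbf c,\kappa)$, then its location market $\gamma$ satisfies, for all $K\subseteq M$ and all structures $\pi$,*

$$v_\gamma(B\cup K\cup S)=V_E-|\kappa|L_{\mathbf c}(K),\qquad Y_\gamma(\pi)=|\kappa|\,Q_{\mathbf c}(\pi).$$

*Proof.* Fix $\pi$ and let $K=M_\pi$. Call a route $e$ *unserved* if $F_e$ meets no firm of $\pi$, *captive to* $G$ if it meets only the firm $G$, and *contested* otherwise. Given $f$, write $\delta_e=f(\eta^e)-f(\xi^e)$. Summing (4) over the relevant types gives

$$\sum_{e\text{ unserved}}\delta_e=\sum_r\theta_r(f)\,\ell(c^r,K),\qquad \sum_{e\text{ captive to }G}\delta_e=\sum_r\theta_r(f)\,c^r[\pi]_G.\tag{5}$$

Given $u$ satisfying (2), write $\phi_e=\|\eta^e\|-u_{b_e}-u_{s_e}$, so that $u(B\cup S)=V_E-\sum_e\phi_e$. The only pairs on which a firm $G$ can earn a positive amount are the pairs $(b_e,s_e)$ with $F_e\cap G\ne\emptyset$. These pairs are disjoint. Therefore

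$$\psi_G(u)=\sum_{e:\,F_e\cap G\ne\emptyset}\phi_e^+,\tag{6}$$

and a pairing that attains $\psi_G(u)$ contains each such pair with $\phi_e>0$.

*Step 1: some coalitionally rational allocations.* Let $r$ be active at $K$, and take $f(\zeta)=\zeta_r$. Then $\theta_r(f)=|\kappa|$, the other $\theta_{r'}(f)$ vanish, and every $\delta_e$ is non-negative. Set

$$u_{s_e}=\|\eta^e\|-\eta^e_r,\qquad u_{b_e}=\begin{cases}\eta^e_r&\text{if }e\text{ is contested,}\\ \xi^e_r&\text{otherwise,}\end{cases}\qquad y=|\kappa|\,c^r[\pi].$$

Condition (2) holds because $u\ge0$, $u_{b_e}\ge\xi^e_r$ and $\eta^{e'}_r-\xi^e_r\le d(\xi^e,\eta^{e'})$. We have $\phi_e=0$ on contested routes and $\phi_e=\delta_e$ on all others. By (5) and (6), $y_G=\psi_G(u)$ for every firm $G$, so $(u;y)$ is coalitionally rational in $\gamma^\pi$. By (5), its total payoff is $V_E-|\kappa|L_{\mathbf c}(K)$. Hence

$$v_\gamma(B\cup K\cup S)\le V_E-|\kappa|L_{\mathbf c}(K).\tag{7}$$

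*Step 2: an arbitrary core allocation.* Let $(u;y)$ be in the core of $\gamma^\pi$, which is non-empty. Define

$$f(\zeta)=\min_{e\in E}\{u_{b_e}+d(\xi^e,\zeta)\}.$$

The triangle inequality gives $f(\eta)-f(\xi)\le d(\xi,\eta)$ for all $\xi,\eta$. Thus $f$ is non-decreasing and $f(\zeta+w^R)-f(\zeta)\le1$. Consequently

$$\delta_e\ge0,\qquad\theta_r(f)\ge0,\qquad\sum_r\theta_r(f)\le|\kappa|.\tag{8}$$

Moreover, $f(\xi^e)\le u_{b_e}$ by definition, and $f(\eta^e)\ge\|\eta^e\|-u_{s_e}$ by (2). Hence $\phi_e^+\le\delta_e$.

Let $\mu$ be an optimal matching of $\gamma^\pi$. By Lemma 1(b), each $\mu^{(G)}$ attains $\psi_G(u)$. If a contested route had $\phi_e>0$, its pair would belong to $\mu^{(G)}$ for two different firms $G$, which is impossible. So $\phi_e\le0$ on contested routes, and

$$y_G=\sum_{e\text{ captive to }G}\phi_e^+\le\sum_r\theta_r(f)\,c^r[\pi]_G.\tag{9}$$

Using the equality in (9), and then (5) and (8), we obtain

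$$\begin{aligned}v_\gamma(B\cup K\cup S)&=V_E-\sum_e\phi_e+\sum_Gy_G\ \ge\ V_E-\sum_{e\text{ unserved}}\delta_e\\&=V_E-\sum_r\theta_r(f)\,\ell(c^r,K)\ \ge\ V_E-|\kappa|L_{\mathbf c}(K).\end{aligned}$$

*Step 3: conclusion.* By (7), equality holds throughout the last display. This proves the formula for $v_\gamma$, since every $K$ equals $M_\pi$ for some $\pi$. It also forces $\theta_r(f)=0$ unless $r$ is active at $K$. By (8) and (9), $y\in|\kappa|Q_{\mathbf c}(\pi)$.

Conversely, equality in (7) shows that the allocations of Step 1 are in the core. Since $Y_\gamma(\pi)$ is convex and comprehensive, it contains $|\kappa|Q_{\mathbf c}(\pi)$. ∎

An integer list has a particularly simple fitting collection. Let $\kappa$ be the unit mass at the origin. For each $r$ and $F$, take $c^r_F$ routes of type $F$ from $w^{r-1}$ to $w^r$, and say that they lie in layer $r$. We call the resulting market the *chain market* of $\mathbf c$. All its surpluses are 0 or 1, and a direct trade is worth 1 exactly when the seller's layer is lower than the buyer's.

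**Example 2.** Let $M=\{1,2\}$, $\mathcal F=\{\{1\},\{2\}\}$, $c^1=(2,0)$ and $c^2=(0,1)$. The chain market is

$$A^{(0)}=\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix},\quad A^{(1)}=\begin{pmatrix}1&0&0\\0&1&0\\1&1&0\end{pmatrix},\quad A^{(2)}=\begin{pmatrix}0&0&0\\0&0&0\\1&1&1\end{pmatrix}.$$

By Lemma 3, $Y_\gamma=\{y\ge0:\ y_1+2y_2\le2\}$. The coefficient 2 has a simple source. Each unit that middleman 2 takes from the third buyer improves the outside option of two sellers served by middleman 1.

In a chain market, $V_E$ is the sum of all entries of the list. For a polytope with many vertices, the middlemen's payoffs can then be negligible relative to the total surplus. The next lemma removes the dependence on the length of the list.

Let $h_{\mathbf c}(\lambda)=\max_r c^r\cdot\lambda$. Let $\Phi_F(\mathbf c)$ be the mean value of $h_{\mathbf c}$ on the face $\{\lambda\in[0,1]^{\mathcal F}:\lambda_F=1\}$ of the unit cube, and put

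$$\Phi(\mathbf c)=\sum_{F\in\mathcal F}\Phi_F(\mathbf c).$$

The function $\Phi$ is continuous and positively homogeneous.

**Lemma 4.** *For every integer list $\mathbf c$ and every $\varepsilon>0$, there are $\kappa$ and $E$ such that $E$ fits $(\mathbf c,\kappa)$ and $V_E\le|\kappa|(\Phi(\mathbf c)+\varepsilon)$.*

*Proof.* Identify a finitely supported function $\omega$ on $\mathbb Z^R_+$ with the polynomial $\sum_\zeta\omega(\zeta)X^\zeta$ in the variables $X_1,\dots,X_R$. Let

$$|\omega|=\sum_\zeta|\omega(\zeta)|,\qquad W(\omega)=\sum_\zeta\omega(\zeta)^+\|\zeta\|.$$

We have $|\omega\omega'|\le|\omega||\omega'|$, with equality when all coefficients are non-negative. The function $W$ is subadditive and non-decreasing in the coefficients. Condition (4) reads

$$\sum_{e:\,F_e=F}\big(X^{\eta^e}-X^{\xi^e}\big)=\kappa D_F,\qquad\text{where } D_F=\sum_rc^r_F\big(X^{w^r}-X^{w^{r-1}}\big).$$

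*Step 1: joining routes.* Given any $\kappa$, take $\kappa(\zeta)c^r_F$ routes of type $F$ from $\zeta+w^{r-1}$ to $\zeta+w^r$, for all $\zeta$, $r$ and $F$. This collection fits. Whenever one route ends where another of the same type starts, replace the two by a single route from the start of the first to the end of the second. This preserves (4), as well as the relations $\xi^e\le\eta^e$ and $\xi^e\ne\eta^e$, and it reduces the number of routes.

When the process stops, no point is both a start and an end for the same type. The number of routes of type $F$ ending at $\eta$ is then $(\kappa D_F)(\eta)^+$. Hence

$$V_E=\sum_FW(\kappa D_F).\tag{10}$$

*Step 2: the choice of $\kappa$.* Let $q_F=(c^1_F,\dots,c^R_F)\in\mathbb Z^R_+$. At the point $(1,\dots,1)$, both $D_F$ and $X^{q_F}-1$ vanish and have gradient $q_F$. Expanding their difference around this point gives polynomials $Z_{Frr'}$ such that

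$$D_F=(X^{q_F}-1)+U_F,\qquad U_F=\sum_{r,r'}(X_r-1)(X_{r'}-1)Z_{Frr'}.$$

For a positive integer $n$, let

$$\beta=\prod_{r=1}^R\ \sum_{z=0}^{n^2-1}X_r^z,\qquad \Gamma_F=\sum_{z=0}^{n^3-1}X^{zq_F},\qquad \kappa=\beta^2\prod_{F\in\mathcal F}\Gamma_F.$$

The constants in the $O(\cdot)$ terms below depend on $\mathbf c$ but not on $n$.

*Step 3: the remainder.* Telescoping gives $|(X_r-1)\beta|=2|\beta|/n^2$. Using one factor $\beta$ for each of $X_r-1$ and $X_{r'}-1$, we obtain $|\kappa U_F|=O(|\kappa|/n^4)$. Every exponent $\zeta$ in $\kappa U_F$ has $\|\zeta\|=O(n^3)$. Therefore $W(\kappa U_F)=O(|\kappa|/n)$.

*Step 4: the main term.* Since $(X^{q_F}-1)\Gamma_F=X^{n^3q_F}-1$, the coefficients of $\kappa(X^{q_F}-1)$ are at most those of

$$\beta^2X^{n^3q_F}\prod_{F'\ne F}\Gamma_{F'}.$$

Counted with multiplicity, this product has $|\kappa|/n^3$ monomials. Their exponents have the form $\zeta+n^3\sum_{F'}\lambda_{F'}q_{F'}$, with $\|\zeta\|\le2n^2$. Here $\lambda_F=1$, the other coordinates of $\lambda$ range over $\{0,1/n^3,\dots,1-1/n^3\}$, and each such $\lambda$ occurs equally often.

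Observe that $\|\sum_{F'}\lambda_{F'}q_{F'}\|=h_{\mathbf c}(\lambda)$. Since $h_{\mathbf c}$ is non-decreasing, its average over this grid is at most $\Phi_F(\mathbf c)$. Thus

$$W\big(\kappa(X^{q_F}-1)\big)\le|\kappa|\big(\Phi_F(\mathbf c)+2/n\big).$$

Together with (10) and Step 3, this gives $V_E\le|\kappa|(\Phi(\mathbf c)+O(1/n))$. It remains to take $n$ large. ∎

We now pass from integer lists to real ones. This is where rational slopes are needed.

**Proposition 4.** *For every list $\mathbf c$ and every $\varepsilon>0$, there are a market $\gamma$ with middlemen $M$ and a number $V\le\Phi(\mathbf c)+\varepsilon$ such that:*

*(a) $v_\gamma(B\cup K\cup S)=V-L_{\mathbf c}(K)$ for all $K\subseteq M$;*

*(b) $Y_\gamma(\pi)=Q_{\mathbf c}(\pi)$ for every $\pi$ such that $Q_{\mathbf c}(\pi)$ has rational slopes.*

*Proof.* Suppose first that $\mathbf c$ is rational, with common denominator $n_0$. Apply Lemmas 3 and 4 to $n_0\mathbf c$, and divide all surpluses by $n_0|\kappa|$. This gives (a), and it gives the equality in (b) for every $\pi$.

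In general, for each $\pi$ as in (b), choose a finite set $\mathcal N_\pi$ that describes $Q_{\mathbf c}(\pi)$ as in (1). Consider all the expressions

$$c^r_F,\qquad \ell(c^r,K)-\ell(c^{r'},K),\qquad \alpha\cdot\big(c^r[\pi]-c^{r'}[\pi]\big)\quad(\alpha\in\mathcal N_\pi).$$

These are finitely many linear forms, with integer coefficients, in the entries of a list. Those that vanish at $\mathbf c$ define a linear subspace in which rational points are dense. In a small neighbourhood of $\mathbf c$ within this subspace, every form has the same sign as at $\mathbf c$, and $\Phi$ is below $\Phi(\mathbf c)+\varepsilon/2$. We can therefore write $\mathbf c=\sum_i\tau_i\mathbf c_i$ as a convex combination of finitely many rational lists from this neighbourhood.

For each $i$, apply the rational case with tolerance $\varepsilon/2$, obtaining a market and a number $V_i$. Multiply the surpluses of this market by $\tau_i$. Let $\gamma$ be the sum of the resulting markets, and let $V=\sum_i\tau_iV_i\le\Phi(\mathbf c)+\varepsilon$.

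At each $K$, the lists $\mathbf c_i$ have the same active indices as $\mathbf c$. Hence $\sum_i\tau_iL_{\mathbf c_i}(K)=L_{\mathbf c}(K)$, and Lemma 2 gives (a).

Lemma 2 also gives $Y_\gamma(\pi)=\sum_i\tau_iQ_{\mathbf c_i}(\pi)$. This set is convex and comprehensive, and it contains $c^r[\pi]$ for each $r$ active at $M_\pi$. So it contains $Q_{\mathbf c}(\pi)$.

For the reverse inclusion, fix $\alpha\in\mathcal N_\pi$. Among the indices active at $M_\pi$, choose $r$ to maximize $\alpha\cdot c^r[\pi]$. By the choice of signs, the same $r$ is a maximizer for every list $\mathbf c_i$. Since $\alpha\ge0$,

$$h_{Y_\gamma(\pi)}(\alpha)=\sum_i\tau_i\,\alpha\cdot c_i^r[\pi]=\alpha\cdot c^r[\pi]=h_{Q_{\mathbf c}(\pi)}(\alpha).$$

By (1), $Y_\gamma(\pi)\subseteq Q_{\mathbf c}(\pi)$. ∎

## 6 Attainable payoff sets and the middlemen's share

We can now show that Section 4 contains all the restrictions of the model on payoff sets and value added. The collection $\Pi$ below may consist of one structure, of all structures, or of any selection of them.

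**Theorem 5.** *Let $M$ be a non-empty finite set, and let $g:2^M\to\mathbb R$ be non-decreasing with $g(\emptyset)=0$. Let $\Pi$ be a collection of structures, and let $P(\pi)\subseteq\mathbb R^\pi$ for each $\pi\in\Pi$. There is a market $\gamma$ with middlemen $M$ such that*

$$g_\gamma=g\qquad\text{and}\qquad Y_\gamma(\pi)=P(\pi)\ \text{ for all }\pi\in\Pi$$

*if and only if the following conditions hold for every $\pi\in\Pi$:*

*(i) $P(\pi)$ is admissible;*

*(ii) $\ell(y,K)\le g(M_\pi)-g(K)$ for all $y\in P(\pi)$ and $K\subseteq M_\pi$;*

*(iii) whenever $y$ and $K$ give equality in (ii), $y[\rho]\in P(\rho)$ for every $\rho\in\Pi$ with $M_\rho=K$.*

*Under these conditions, there is such a market with $v_\gamma(N)\le3\cdot2^m g(M)$. There is such a market (possibly a different one) with all surpluses in $\{0,1\}$ if and only if $g$ and the vertices of all the sets $P(\pi)$ are integer.*

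*Proof.* The necessity of (i)–(iii) and of the integrality condition follows from Propositions 1 and 2.

Conversely, assume (i)–(iii). If $g(M)=0$, then (ii) with $K=\emptyset$ gives $P(\pi)=\{0\}$ for all $\pi\in\Pi$, and a market with zero surpluses will do. So let $g(M)>0$, and fix $C>2g(M)$.

Take $\mathcal F=2^M$. Consider all pairs $(\pi,p)$ in which either $\pi\in\Pi$ and $p$ is a vertex of $P(\pi)$, or $\pi$ is any structure and $p=0$. The list $\mathbf c$ has one vector $c$ for each such pair, given by

$$c_F=p_F\quad(F\in\pi),\qquad c_{M\setminus M_\pi}=C-g(M_\pi),\qquad c_F=0\ \text{ otherwise.}$$

Every such $p$ satisfies the inequalities in (ii); for $p=0$ this is the monotonicity of $g$. In particular, the coordinates of $p$ sum to at most $g(M_\pi)$, and those of $c$ sum to at most $C$.

If $K\subseteq M_\pi$, then

$$\ell(c,K)=C-g(M_\pi)+\ell(p,K)\le C-g(K),\tag{11}$$

with equality when $K=M_\pi$. If $K\not\subseteq M_\pi$, then $K$ meets $M\setminus M_\pi$, and

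$$\ell(c,K)=\ell(p,K)\le g(M)<C-g(K).\tag{12}$$

Therefore $L_{\mathbf c}(K)=C-g(K)$ for every $K$.

Now fix $\rho\in\Pi$, and suppose that the vector $c$ of a pair $(\pi,p)$ is active at $M_\rho$. By (12), $M_\rho\subseteq M_\pi$, so that $c[\rho]=p[\rho]$. By (11), $p$ and $M_\rho$ give equality in (ii). Hence $c[\rho]\in P(\rho)$, either by (iii) or because $p=0$. On the other hand, each vertex $p$ of $P(\rho)$ yields, through the pair $(\rho,p)$, an active vector with $c[\rho]=p$. It follows from (i) that $Q_{\mathbf c}(\rho)=P(\rho)$.

Proposition 4 now provides a market with $Y_\gamma(\rho)=P(\rho)$ for all $\rho\in\Pi$ and

$$g_\gamma(K)=L_{\mathbf c}(\emptyset)-L_{\mathbf c}(K)=g(K).$$

Since $h_{\mathbf c}\le C$ on the unit cube, this market has $v_\gamma(N)\le V\le2^mC+\varepsilon$. Taking $C=\tfrac52g(M)$ and $\varepsilon$ small gives the stated bound.

In the integer case, take $C=2g(M)+1$ instead, and apply Lemma 3 to the chain market of $\mathbf c$. ∎

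Two special cases deserve a separate statement. The first says that the familiar upper bounds are the only link between what the middlemen contribute and what they can earn. The second says that the payoff set before entry, taken alone, places no restriction on the payoff set after entry.

**Corollary 6.** *Let $M$ be a non-empty finite set.*

*(a) Let $P\subseteq\mathbb R^M$ and $\Delta:2^M\to\mathbb R$. There is a market with $Y_\gamma=P$ and $v_\gamma(N)-v_\gamma(N\setminus J)=\Delta(J)$ for all $J\subseteq M$ if and only if $P$ is admissible, $\Delta$ is non-decreasing with $\Delta(\emptyset)=0$, and $y(J)\le\Delta(J)$ for all $y\in P$ and $J\subseteq M$.*

*(b) For each $K\subseteq M$, let $P_K\subseteq\mathbb R^K_+$ be any admissible set. There is a single market in which, for every $K$, the payoff set is $P_K$ when exactly the middlemen in $K$ are present and none have merged.*

*Proof.* For (a), necessity follows from Propositions 1 and 2 and the monotonicity of $v_\gamma$. For sufficiency, apply Theorem 5 with $\Pi=\{\pi^0\}$ and $g(K)=\Delta(M)-\Delta(M\setminus K)$.

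For (b), let $\Pi$ consist of the structures whose firms are singletons. Let $g(K)=C'|K|$, where $C'$ exceeds the coordinate sum of every point of every $P_K$. Then (ii) holds, and it is strict unless $K=M_\pi$. In that case $\rho=\pi$, so (iii) is trivial. ∎

The bound on $v_\gamma(N)$ in Theorem 5 does not depend on how complicated the polytopes are. When only $Y_\gamma$ is prescribed, we can determine the best bound of this kind.

**Theorem 7.** *Let $m=|M|\ge1$.*

*(a) For every admissible $P\subseteq\mathbb R^M_+$ there is a market with $Y_\gamma=P$ and*

$$v_\gamma(N)\le m\cdot\max_{y\in P}y(M).$$

*(b) The factor $m$ cannot be lowered: every market with $Y_\gamma=\{y\ge0:\ y(M)\le1\}$ has $v_\gamma(N)\ge m$.*

*Proof.* (a) Let $H=\max_{y\in P}y(M)$, and let $\mathbf 1_j$ be the $j$th unit vector. Take $\mathcal F=\{\{j\}:j\in M\}$. For any list, $L_{\mathbf c}(M)=0$ and all indices are active at $M$. Hence $Q_{\mathbf c}(\pi^0)=\operatorname{cch}\{c^1,\dots,c^R\}$.

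Suppose first that $h_P(\mathbf 1_j)<H$ for some $j$. Let $\mathbf c$ list the vertices of $P$, so that $h_{\mathbf c}=h_P\le H$ on the unit cube. The face $\lambda_j=1$ contains $\mathbf 1_j$, and $h_P$ is continuous. Its mean on this face is therefore below $H$, which gives $\Phi(\mathbf c)<mH$. Proposition 4 with $\varepsilon=mH-\Phi(\mathbf c)$ provides the required market.

Otherwise $h_P(\mathbf 1_j)=H$ for every $j$. By comprehensiveness, $P$ contains every $H\mathbf 1_j$, so $P=\{y\ge0:y(M)\le H\}$. The chain market of the list $(\mathbf 1_j)_{j\in M}$ has $V_E=m$. By Lemma 3, multiplying its surpluses by $H$ gives $Y_\gamma=P$ and $v_\gamma(N)=mH$.

(b) Fix an optimal matching $\mu$. By Lemma 1(b), every core allocation satisfies

$$y_j=\psi_j(u,\mu^{(j)})\le\sum_{(i,k)\in\mu^{(j)}}a^{(j)}_{ik}.$$

Each $j$ receives 1 at some core allocation, so each of these $m$ sums is at least 1. Their total is at most $v_\gamma(N)$. ∎

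## 7 Concluding remarks

We have determined which payoff sets the core can offer to middlemen, and how these sets can respond to entry, exit and merger. The contrast with the other two sides of the market is sharp. All buyers can receive their marginal contributions at a single core allocation, and so can all sellers. The middlemen may face any admissible polytope, even in markets where they can obtain a fraction $1/m$ of the surplus.

Our markets may contain many ties, but the variety of shapes does not depend on them. For fixed sets of agents, the core is a non-empty polyhedron with a fixed constraint matrix, and its right-hand side is continuous in the surpluses. The Hausdorff distance between two non-empty polyhedra with the same matrix is at most a constant times the distance between their right-hand sides (Hoffman, 1952). Hence $Y_\gamma$ varies continuously with the surpluses. Every non-empty compact convex comprehensive set is a limit of admissible polytopes. By Theorem 7, it is therefore approximated, to any given accuracy, by the payoff sets of an open set of markets.

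Two limitations remain. First, we have not restricted the numbers of buyers and sellers, and we do not characterize the payoff sets of markets of a given size. Second, Theorem 5 prescribes the value added by the middlemen, but not the surplus $v_\gamma(B\cup S)$ available without them. That number cannot be chosen freely: if it is zero and there is one middleman, then $Y_\gamma=[0,g_\gamma(M)]$.

The last chain market in the proof of Theorem 7(a) has $g_\gamma(M)=1$. By Theorem 7(b), the best factor in the bound of Theorem 5 thus lies between $m$ and $3\cdot2^m$. Its order of growth is left open.

## References

Atay, A., Bahel, E., and Solymosi, T. (2023). Matching markets with middlemen under transferable utility. *Annals of Operations Research*, 322:539–563. Earlier version: arXiv:2109.05456.

Atay, A., Núñez, M., and Solymosi, T. (2024). A many-to-one job market: more about the core and the competitive salaries. arXiv:2404.04847.

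Blume, L., Easley, D., Kleinberg, J., and Tardos, É. (2009). Trading networks with price-setting agents. *Games and Economic Behavior*, 67:36–50.

Demange, G. (1982). Strategyproofness in the assignment market game. Mimeo, Laboratoire d'Économétrie de l'École Polytechnique, Paris.

Godefroy, G. and Kalton, N. J. (2003). Lipschitz-free Banach spaces. *Studia Mathematica*, 159:121–141.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

Kalai, E., Postlewaite, A., and Roberts, J. (1978). Barriers to trade and disadvantageous middlemen: nonmonotonicity of the core. *Journal of Economic Theory*, 19:200–209.

Kalai, E. and Zemel, E. (1982). Totally balanced games and games of flow. *Mathematics of Operations Research*, 7:476–478.

Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91:461–479.

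Quint, T. (1991). Characterization of cores of assignment games. *International Journal of Game Theory*, 19:413–420.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

Shapley, L. S. and Shubik, M. (1971). The assignment game I: the core. *International Journal of Game Theory*, 1:111–130.
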